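# The Price of Motion Invariance for Features of a Gray-Level Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betti, Gori and Melacci proposed that visual features should be constant along the optical flow, and argued that this requirement explains hierarchical architectures. We determine its cost under unrestricted deformations of the plane, for features of a single gray-level frame whose contours are resolved by the pixel grid.

Three invariants are cheap: the level of the pixel, the maximum level, and the Euler characteristic curve. Fix any two topologically different views on which these agree. Consider networks on an $N\times N$ retina that separate the two views by a unit gap, using receptive fields of side $\rho$ and $B$ bits of global pooling. Their optimal worst-case change of output under a deformation of bounded distortion has order $1/\log(\rho+B)$ when $\rho(N+B)\le cN^2$, and is zero when $\rho(N+B)\ge c'N^2$. The constants and the distortion bound depend on the two views. Consequently, a pyramid that computes any further exact invariant needs $\Omega(2^\ell)$ bits per site at each level $\ell\le\log_2N-O(1)$.

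For polynomial-size threshold circuits, each further binary exact invariant is universal: all the invariant information in a view can be recovered from it in constant depth. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, such circuits of constant depth cannot separate the two views even with an invariance defect $O(1/\log N)$.

## 1. Introduction

A label attached to a point of an object should survive the motion of that object. In [1] this observation becomes a principle of learning: a feature $\Phi$ is asked to satisfy

$$\partial_t\Phi+v\cdot\nabla\Phi=0, \tag{1}$$

where $v$ is the optical flow. The principle is meant to cover arbitrary deformations, such as the crumpling of a shirt. It is also offered as the reason why visual systems are deep and built from receptive fields. The argument in [1] concerns the locality of the learning equations. It leaves open whether a shallow network could represent good invariant features.

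In this paper we answer that question for features of a resolved gray-level frame. We identify the invariant information that can be collected by pooling small patches. We then show that every other distinction has the same price, up to constants, whether Eq. (1) is imposed exactly or approximately. This result is unconditional and sharp. When the restriction to receptive fields is removed, we show that every other binary exact invariant is as hard as the complete invariant.

The closest earlier result is that of Minsky and Papert [2]: the topological predicates of nonempty binary figures computed by perceptrons of bounded order are functions of the Euler number. We borrow their strategy of hiding a computation inside a figure. Their theorem concerns one threshold unit and exact invariance. Here depth is arbitrary, invariance may be approximate, and the features belong to pixels of gray-level images.

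On the side of representation, Lipschitz operators on $L^p$, $p<\infty$, that commute with all diffeomorphisms are pointwise [3]. Without continuity, trees of level sets provide invariants [4]. Stability to deformations is the basis of scattering networks [5], and the expressive value of large receptive fields has been studied through tensor ranks [6]. On the side of computation, connectivity in grids is known to be $\mathsf{NC}^1$-hard [7, 8]. The usual reductions leave an uncontrolled number of stray components, so they do not apply to an arbitrary invariant. Our constructions control the entire topology of the image.

Section 2 lists the questions and Section 3 states the results. Section 4 develops the two geometric principles behind the proofs. Section 5 treats networks with receptive fields, and Section 6 treats unrestricted connections. Section 7 returns to the questions.

## 2. Inquiring about invariant features

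**Q1.** *Which invariant features come for free?*
Brightness satisfies Eq. (1), but says nothing about the context of a pixel. One would like to know how much context can be gained by local filters and pooling.

**Q2.** *Does motion invariance force a hierarchy?*
This is the architectural part of question Q6 in [1]. One hard feature would not settle it, since a learning agent could choose other features. The answer has to cover all of them.

**Q3.** *Does a soft constraint remove the difficulty?*
The cognitive action of [1] only penalizes violations of Eq. (1). A small violation might allow a much smaller network.

**Q4.** *Can filters as large as the retina replace depth?*
The filters of [1] are initially allowed to cover the whole frame. Arguments based on locality do not apply to them.

## 3. Main results

**Views.** Fix $m\ge1$. An *image* is a finitely supported map $C:\mathbb Z^2\to\{0,\dots,m\}$, regarded as a step function on the plane. It is *resolved* if each $2\times2$ block takes one value or two consecutive values, and is not a checkerboard. The edges between unequal pixels then form disjoint simple polygons, the *contours*.

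A *view* $V=(C,x)$ is a resolved image together with a pixel $x$. It is a *silhouette* if $C\le1$. It *fits the retina* of side $N$ if $x$ and the support of $C$ lie in $\{1,\dots,N\}^2$. A *feature* is a real function of views. Nothing is required on unresolved images.

A *region* is a maximal edge-connected set of pixels of equal level. By the Jordan curve theorem, the adjacency graph of the regions is a tree. Root it at the unbounded region, label each node by its level, and mark the node containing $x$. The isomorphism class of this tree is the *type* of the view. Every finite marked tree with levels in $\{0,\dots,m\}$, root level $0$, and adjacent levels differing by one is a type, as nested rectangles show.

**Motion.** If $g$ is the flow of $v$ between two frames, Eq. (1) integrates to
$$\Phi(C\circ g^{-1},g(x))=\Phi(C,x).$$
Accordingly, two views form a *$K$-step* if an orientation-preserving $K$-bi-Lipschitz homeomorphism of the plane carries the first image to the second, and carries an interior point of the first marked pixel to an interior point of the second. On a given retina, the *drift* of a feature is
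$$\varepsilon_K(\Psi)=\max_{K\text{-steps }(V,V')}|\Psi(V)-\Psi(V')|.$$
A feature is *motion invariant* if it is unchanged by all steps.

Two views form a step for some $K$ exactly when they have the same type. Indeed, a homeomorphism preserves the tree. Conversely, the polygonal Schoenflies theorem, applied from the root downwards, gives a compactly supported piecewise linear homeomorphism, which is bi-Lipschitz. Thus the type is the complete motion invariant.

Allowing all deformations is natural even for rigid scenes. A camera translating in a direction $e$ parallel to the retina produces a flow proportional to $e/Z(x)$, where $Z$ is the depth map. These fields span all smooth fields on the retina.

**The Euler signature.** Let $\chi_t$ be the number of components minus the number of holes of $\{C\ge t\}$. The *signature* of a view is
$$\mathcal E(C,x)=\big(C(x),\ \max C,\ \chi_1,\dots,\chi_m\big).$$
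A feature is *Eulerian* if it is a function of the signature. Eulerian features are motion invariant.

The signature misses elementary distinctions. It cannot tell whether $x$ is inside or outside a ring. Given two blobs, one of which bears a brighter spot, it cannot tell which blob contains $x$.

**Networks.** A *$(\rho,B)$-network*, with $\rho\ge2$ and $B\ge1$, is a finite sequence of units of two kinds.

- A *local unit* computes an arbitrary function of the position $x$, the pixels in a $\rho\times\rho$ square, and the outputs of earlier pooling units. The square may depend on $x$.
- A *pooling unit* of cost $b$ adds the outputs of any number of earlier local units in a commutative monoid with at most $2^b$ elements.

The total cost is at most $B$, and the output is a real-valued local unit.

Pooling includes global maxima, fixed-point weighted sums, and the broadcast of a single value. Local units include all activations of a convolutional network whose total receptive field has side at most $\rho$. We place no bound on depth, width or local precision, and we do not assume weight sharing.

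The number $\chi_t$ equals the number of pixels of $\{C\ge t\}$, minus the number of its adjacent pairs, plus the number of its $2\times2$ blocks [2, 9]. Hence every Eulerian feature is computed by a $(2,O(\log N))$-network. The first theorem describes all other distinctions.

**Theorem 1.** *Let $P,Q$ be views with the same signature and different types. There is $K_0=K_0(P,Q)$ such that, for each $K\ge K_0$, there are $c,c'>0$, depending only on $m,P,Q,K$, with the following properties on every retina that $P$ and $Q$ fit.*

*(a) If $\rho(N+B)\le cN^2$, there is a probability distribution $\mu$ on $K$-steps such that every $(\rho,B)$-network $\Psi$ satisfies*
$$\varepsilon_K(\Psi)\ \ge\ \mathbb E_\mu|\Psi(V)-\Psi(V')|\ \ge\ \frac{c\,|\Psi(P)-\Psi(Q)|}{\log(\rho+B)}. \tag{2}$$
*If $P,Q$ are silhouettes, $\mu$ involves only views of their two types.*

*(b) For all $\rho,B$, some $(\rho,B)$-network has $\Psi(P)=1$, $\Psi(Q)=0$ and $\varepsilon_K(\Psi)\le c'/\log(\rho+B)$.*

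*(c) If $\rho(N+B)\ge c'N^2$, some motion-invariant $(\rho,B)$-network has $\Psi(P)=1$ and $\Psi(Q)=0$.*

To read this as a statement about hierarchies, consider a *pyramid*. Its level $\ell$ has $O(N^2/4^\ell)$ sites. Each site stores $w_\ell$ bits, which depend on $x$ and on a square of side $O(2^\ell)$. For each $\ell$, the output is determined by $x$, by level $\ell$, and by the pixels within distance $O(2^\ell)$ of $x$.

**Corollary 1.** *Let $\Phi$ be motion invariant and not Eulerian.*

*(a) A convolutional network for $\Phi$ with bounded kernels, strides at most $2$ and $O(N)$ pooled bits has at least $\log_2N-O(1)$ layers.*

*(b) A pyramid for $\Phi$ has $w_\ell=\Omega(2^\ell)$ at each of its levels $\ell\le\log_2N-O(1)$.*

*Conversely, the indicator of any fixed type is computed by a pyramid with $\log_2N+O(1)$ levels and $w_\ell=O(2^\ell)$, in which each site above level $0$ is a function of four sites below it.*

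**Unrestricted connections.** To allow arbitrary wiring we use nonuniform threshold circuits. Recall that $\mathsf{TC}^0$ consists of the functions with threshold circuits of polynomial size and constant depth, and $\mathsf{NC}^1$ of those with Boolean formulas of logarithmic depth. The two classes are widely believed to differ. The first contains constant-depth networks of polynomial size and logarithmic precision, with filters of any size, and likewise transformers [10].

**Theorem 2.** *Let $P,Q,K$ be as in Theorem 1. Suppose that threshold circuits of polynomial size and constant depth compute, in binary, features $\Psi_N$ such that $|\Psi_N(P)-\Psi_N(Q)|\ge1$ for all large $N$ and $\varepsilon_K(\Psi_N)=O(1/\log N)$. Then $\mathsf{TC}^0=\mathsf{NC}^1$.*

**Theorem 3.** *Let $\Phi$ be a $\{0,1\}$-valued motion-invariant feature that is not Eulerian. Then a canonical code for the type of a view is computed by threshold circuits of polynomial size and constant depth with oracle gates for $\Phi$.*

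For two silhouettes with the same signature, the proofs use only views of their two types. In Theorem 2 it then suffices to bound the drift on these types. In Theorem 3 it suffices that $\Phi$ be $0$ on one type and $1$ on the other. Proposition 1 shows that this refinement does not extend to three gray levels, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

## 4. Geometric principles

**Rewiring.** A *band of height $t$* in a type is a connected component, with at least one edge, of the subgraph induced by the levels $t-1$ and $t$. Its *top* is its node nearest to the root. Its *charge* is the number of its edges whose child has level $t$, minus the number whose child has level $t-1$. These edges are the outer and the inner contours of $\{C\ge t\}$, so the charges at height $t$ add up to $\chi_t$. A *hanging subtree* is the full subtree of a node that is outside the band and has its parent in the band.

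A *rewiring* replaces one band by any rooted tree on the same two levels, with at least one edge, the same level at the top, and the same charge. The new top takes the place of the old one. Each hanging subtree is attached to any new node of the same level as its former parent. If the mark was in the band, it moves to any new node of the same level.

Rewiring is reversible and preserves the signature. The next argument is a form of Stallings folding [11].

**Lemma 1.** *Two types with the same signature are connected by finitely many rewirings. For two different types of silhouettes, one rewiring suffices.*

*Proof.* Let $M$ be the maximum level. If $M=0$ there is only one type. If $M=1$ the whole tree is a band, which proves the second assertion.

In general, rewire each of the two trees so as to minimize its number of bands. Call two bands neighbors if they share a node. Neighbors have heights differing by one, and the neighbor graph is connected.

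Suppose that a band $\mathcal B$ has two neighbors $\mathcal B',\mathcal B''$ of the same height. They meet $\mathcal B$ at nodes $u',u''$ of the same level. At most one of them contains the edge above the top of $\mathcal B$, so assume that $\mathcal B''$ does not. Then all edges of $\mathcal B''$ at $u''$ lead to hanging subtrees of $\mathcal B$. Moving these subtrees to $u'$ is a rewiring that merges $\mathcal B'$ and $\mathcal B''$, contrary to minimality.

Heights are therefore strictly monotone along every simple path of the neighbor graph. So there is exactly one band of each height $t=1,\dots,M$. It has charge $\chi_t$ and a top of level $t-1$. For $t>1$ this top is its only common node with the band of height $t-1$.

If the mark has level $t<M$, one rewiring moves it to the top of the band of height $t+1$. Do this in both trees. Now replace the bands of the first tree by those of the second, one at a time, putting the next band and the mark at the corresponding nodes. ∎

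**Switches.** A *switch* of size $w\times h$, with $w,h\ge2$, is a forest of lattice vertices and edges in $[0,w]\times[0,h]$ with two properties.

1. It meets the boundary exactly in the *entry* $(1,0)$, in *exit 0*, which is the point $(1,h)$, and in *exit 1*, which is the whole right side.
2. It has exactly two components, one containing each exit.

Its *state* is the index of the exit connected to the entry. The elementary switch $E_b$ has size $2\times2$, and joins $(1,1)$ to the entry and to exit $b$. The change of state, seen on the contours around the forest, is the bypass move of contact topology [12].

We *render* a lattice graph with pixels of side $1/2$ centered at the points of $\frac12\mathbb Z^2$. A pixel is *figure* if its center lies on the graph, and *ground* otherwise. Each $2\times2$ block consists of a lattice point, the midpoints of two edges incident to it, and a face center. Hence no checkerboard arises. The regions of the rendering correspond to the components and faces of the graph.

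A *template* $T$ is a view with finitely many *windows*. Each window holds the rendering of an elementary switch in two consecutive gray levels, possibly mirrored from left to right. No row or column meets two windows, or meets both a window and $x$.

Given a switch $S$ of size $w\times h$, define $T[S]$ as follows. For each window, repeat the entire pixel row and column through its point $(3/2,3/2)$ until the window has the size of $S$. Then overwrite every window with the rendering of $S$. The result occupies $O(w)\times O(h)$ pixels.

**Superposition.** A rewiring can be controlled by the state of any switch, however complicated that switch may be inside.

**Lemma 2.** *If the types $\tau_0,\tau_1$ differ by one rewiring, there is a template $T$ such that $T[S]$ is a view of type $\tau_b$ for every switch $S$ in state $b$.*

*Proof.* Call the level of the top of the band ground, and its other level figure. Represent the band of $\tau_b$ by a plane graph $G_b$, whose components are the figure nodes and whose faces are the ground nodes. For example, a figure node with $r$ children can be a bouquet of $r$ loops.

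For each hanging subtree, place a *marker* on the component or in the face from which it hangs. Do the same for the mark if it is in the band. The graphs $G_0,G_1$ are nonempty and have the same Euler characteristic, because the charges agree. Each marker is of the same kind, figure or ground, in both.

*Orientation.* In each component, direct a spanning tree towards a root, which we call a *sink*. Put a *source* in the middle of each remaining edge, and direct both halves away from it. All other vertices have exactly one outgoing edge, and there is no directed cycle. The number of sinks minus the number of sources is the Euler characteristic.

We may attach a pendant segment with a source in its middle and a sink at its free end. This changes neither components nor faces. Using such segments, put each figure marker at a sink of its own, and give $G_0$ and $G_1$ equally many sinks. They then have equally many sources.

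*Overlay.* Move $G_1$ by an orientation-preserving homeomorphism so that its sinks, sources and markers coincide with those of $G_0$, with corresponding markers matched. By general position, all other intersections can be taken to be finitely many transversal crossings of edges.

At a crossing, the two incoming edges are consecutive in the cyclic order, as are the two outgoing edges. At a source, the four outgoing edges can be split into two consecutive pairs, each containing one edge of each graph. In both cases pull the two pairs slightly apart, leaving a short segment common to $G_0$ and $G_1$.

In the direction of the arrows, the graphs now separate only at *junctions*. A junction has one common incoming edge, one outgoing edge of $G_0$, and one outgoing edge of $G_1$.

Let $G^b$ be the union of the graphs after deleting, at each junction, a short initial piece of the outgoing edge of $G_{1-b}$. Then $G^b$ contains $G_b$. From any other point of $G^b$ there is a unique forward path. This path reaches $G_b$, since all sinks are common and $G_{1-b}$ has no directed cycle. Moreover, no edge outside $G_b$ starts on $G_b$. Thus $G^b$ is $G_b$ with pendant trees attached, and it represents the same band with the same markers.

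*Drawing.* Expand vertices of large degree into trees, and draw the union on a fine lattice. Arrange that at each junction the common edge arrives from below, the edge of $G_0$ leaves upwards, and the edge of $G_1$ leaves sideways. Place junctions and markers in well separated rows and columns. The $2\times2$ squares centered at the junctions are the windows, mirrored where the edge of $G_1$ leaves to the left.

Enlarge the windows and insert any switch in state $b$. Contracting its two trees gives $G^b$ up to a homeomorphism of the plane. So the rendering again represents the band of $\tau_b$.

Finally, enlarge the pixel at each subtree marker by repeating its row and column, and draw the hanging subtree inside it. In the same way, insert the entire picture into a pixel of the top region in a fixed image of the rest of the tree. Repeating rows and columns preserves resolvedness and type. This gives the template. ∎

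## 5. Laws of receptive fields

**Computing with switches.** Let $S,S'$ be switches of the same size $w\times h$. We define three gates.

The *stack* places $S'$ directly above $S$, so that exit 0 of $S$ is the entry of $S'$. Its size is $w\times2h$, and its state is the OR of the two states.

The other two gates have size $(2w+3)\times(h+6)$. Put the lower left corners of $S$ and $S'$ at $(0,3)$ and $(w+2,3)$. Add the right side of the new rectangle and the paths
$$(1,h+3)\to(1,h+6),\qquad (2w+2,3)\to(2w+3,3).$$
For the *AND gate*, also add
$$\begin{aligned}
&(1,0)\to(1,3),\\
&(w,3)\to(w,2)\to(w+3,2)\to(w+3,3),\\
&(w+3,h+3)\to(w+3,h+4)\to(1,h+4).
\end{aligned}$$
For the *OR gate*, add instead
$$\begin{aligned}
&(1,0)\to(1,1)\to(w+3,1)\to(w+3,3),\\
&(w+3,h+3)\to(w+3,h+4)\to(w+1,h+4)\to(w+1,2)\to(1,2)\to(1,3),\\
&(w,h+3)\to(w,h+5)\to(2w+3,h+5).
\end{aligned}$$
In each gate the entry leads to one of the two switches. One exit of that switch leads to the entry of the other, and the remaining three exits lead to the outer exits with the same index. The result is a forest with two components, and it has the indicated state.

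A *leveled formula* of depth $d$ is a complete binary tree with bits at its leaves and one kind of gate on each level. Putting $E_0$ or $E_1$ at the leaves turns it into a switch $F$ whose state is the value of the formula. The next lemma shows that a short motion undoes this computation.

**Lemma 3.** *There is an absolute constant $K_1\ge2$ with the following property. If $T$ is a template from Lemma 2 and $F$ has depth $d$ and state $b$, then $T[F]$ is joined to $T[E_b]$ by $2d$ consecutive $K_1$-steps. No intermediate view is wider or taller than $T[F]$.*

*Proof.* Call $(f_1,f_2)$ a *stretch* if each $f_i$ is the identity on $[0,1]$ and is affine, with positive integer slope, on each unit lattice interval. Stretches map switches to switches of the same state.

Consider the gates next to the leaves. Each is a switch of size $7\times8$ or $2\times4$, in some state $a$. Replace it by $\sigma E_a$, where $\sigma$ is the stretch to the same size. Its slopes are at most $7$.

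Inside the rectangle of a rendered switch, the contours are three disjoint arcs. Their endpoints depend only on the size, and their pairing only on the state. Hence each replacement is effected by a piecewise linear homeomorphism of the rectangle that fixes its boundary. Only finitely many such maps are needed, and the rectangles have disjoint interiors. All replacements together, in all windows, therefore form one step of absolutely bounded distortion.

By the coordinates above, applying the same stretch to both inputs of a gate amounts to applying a stretch, with no larger slopes, to the whole gate. Our new switch is thus a stretch of the switch $F'$ of a formula of depth $d-1$.

Outside a window of size $w\times h$, the pixel columns strictly between its abscissae $1$ and $w$ are identical, and the same holds for rows. So the new view arises from $T[F']$ by replacing each pixel row and column with at most $13$ copies. This is a $13$-step. The lemma follows by induction. ∎

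**The chain of templates.** Let $P,Q$ be as in Theorem 1. Lemmas 1 and 2 give templates $T_1,\dots,T_k$ such that each of the $k+1$ pairs
$$(P,T_1[E_0]),\qquad (T_j[E_1],T_{j+1}[E_0])\ \ (1\le j<k),\qquad (T_k[E_1],Q) \tag{3}$$
consists of two views of the same type. For silhouettes, $k=1$. Choose $K_0\ge K_1$ so that all these pairs are $K_0$-steps. All constructed views are placed in the lower left corner of the retina. For a feature $\Psi$, put
$$\Delta_j=|\Psi(T_j[E_0])-\Psi(T_j[E_1])|.$$
Then $|\Psi(P)-\Psi(Q)|$ is at most $\sum_j\Delta_j$ plus the changes of $\Psi$ on the pairs (3).

We use Razborov's theorem [13]. There is $\delta>0$ such that, for every $r>1/\delta$, some distribution $\nu_r$ on pairs $(\alpha,\beta)\in\{0,1\}^r\times\{0,1\}^r$ has the following property. Any deterministic protocol in which Alice holds $\alpha$, Bob holds $\beta$, and fewer than $\delta r$ bits are exchanged fails to compute $\bigvee_i(\alpha_i\wedge\beta_i)$ with probability at least $\delta$.

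*Proof of Theorem 1(a).* Let $r$ be the least power of two with $\delta r>2B+1$, so that $r=O(B)$. Write $r=2^{p+q}$, where $2^q$ is the largest power of two not exceeding $\min(r,c_1N)$ and $c_1$ is a small constant.

Compute $\bigvee_i(\alpha_i\wedge\beta_i)$ by one level of AND gates, then $q$ levels of stacks, then $p$ levels of OR gates. The resulting switch $F(\alpha,\beta)$ has width $O(2^p)$ and height $O(2^q+p)$.

In $T_j[F(\alpha,\beta)]$, each column depends on at most one of $\alpha,\beta$. Columns depending on different players are never adjacent. This holds for a single AND gate, stacking preserves the columns, and OR gates and different windows use separate columns.

Double all columns $\lceil\log_2\rho\rceil$ times, and call the result $X_j(\alpha,\beta)$. No square of side $\rho$ now depends on both players, and the position of the mark is fixed. The width and height of $X_j$ are
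$$O\big(\rho(1+B/(c_1N))\big)\quad\text{and}\quad O(c_1N+\log N).$$
Choose first $c_1$ and then $c$ small enough. The hypothesis $\rho(N+B)\le cN^2$, which also gives $N\ge2/c$, ensures that all views fit the retina.

By Lemma 3, $X_j(\alpha,\beta)$ is joined to $T_j[E_b]$, where $b$ is the value of the formula, by
$$s=2(1+p+q)+\lceil\log_2\rho\rceil=O(\log(\rho+B))$$
steps of distortion at most $K_1$.

Alice and Bob can simulate a $(\rho,B)$-network on $X_j$. Assign each local unit to a player who knows its square. At each pooling unit, the players exchange their partial sums. This costs at most $2B$ bits in all. With one more bit, the owner of the output announces the index $a$ for which $\Psi(T_j[E_a])$ is nearer to $\Psi(X_j)$.

Under $\nu_r$, this answer is wrong with probability at least $\delta$. When it is wrong,
$$|\Psi(X_j)-\Psi(T_j[E_b])|\ge\Delta_j/2.$$
Thus the expected changes of $\Psi$ over the $s$ steps add up to at least $\delta\Delta_j/2$.

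Let $\mu$ be the uniform mixture of these $ks$ random steps and the $k+1$ steps (3). It does not depend on $\Psi$, and
$$|\Psi(P)-\Psi(Q)|\le\frac2\delta\,(ks+k+1)\ \mathbb E_\mu|\Psi(V)-\Psi(V')|.$$
This proves Eq. (2). When $k=1$, every view used has the type of $P$ or of $Q$. ∎

*Proof of Theorem 1(b).* Let $D(V)$ be the diameter of the union of the nonzero pixels and the marked pixel. A $K$-step changes $\log D$ by at most $\log(K+1)$.

For an integer $R>D(P)$, let $\psi(D)$ equal $1$ for $D\le D(P)$, equal $0$ for $D\ge R$, and be affine in $\log D$ in between. Put
$$\Psi(V)=\psi(D(V))\cdot\mathbf 1[V\text{ has the type of }P].$$
Then $\Psi(P)=1$, $\Psi(Q)=0$ and
$$\varepsilon_K(\Psi)\le\frac{\log(K+1)}{\log(R/D(P))}.$$
The value of $\Psi$ is determined by the square of side $2R+1$ centered at $x$, and by one pooled bit telling whether any other pixel is nonzero. The output unit can see this square if $2R+1\le\rho$. Alternatively, the square can be broadcast with $O(R^2)$ bits. We may therefore take $R$ of order $\max(\rho,\sqrt B)$, which proves the claim for large $\rho+B$.

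For bounded $\rho+B$, use a $\{0,1\}$-valued test of $x$ or of one pixel on which $P,Q$ differ, and enlarge $c'$. ∎

*Proof of Theorem 1(c).* We compute the indicator of the type of $P$ using boundary summaries, as in parallel component labeling [14]. If $\rho\ge N$, one unit sees the retina. Otherwise cover $\{0,\dots,N+1\}^2$ by a grid of $O(N^2/\rho^2)$ squares of side $\rho$, in which neighbors share one row or column.

Consider the regions of the image restricted to one square. Call such a region *inner* if it misses the border pixels. The *summary* of the square records:

- the levels of the border pixels and their partition into regions;
- the inner regions, with their levels and parents;
- the region containing $x$, if there is one.

If there are more inner regions than $P$ has nodes, the summary is just a rejection flag.

The partition is noncrossing, so it takes $O(\rho)$ bits, as does the whole summary. The summary determines all adjacencies in the square. Indeed, a contour either reaches the border, where its two sides are recorded, or is the outer contour of an inner region.

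If no square rejects, gluing the summaries along common borders recovers the type. Broadcasting all of them costs $O(N^2/\rho)$ bits. Since $\rho<N$, the hypothesis gives $B\ge(c'-1)N^2/\rho$, which suffices for large $c'$. ∎

*Proof of Corollary 1.* Choose $P,Q$ with the same signature and $\Phi(P)\ne\Phi(Q)$. Since $\Phi$ has no drift, every $(\rho,B)$-network for it satisfies $\rho(N+B)>cN^2$.

For (a), $L$ layers give $\rho=O(2^L)$. For (b), broadcast level $\ell$. This gives $\rho=O(2^\ell)$ and $B=O(1+w_\ell N^2/4^\ell)$, and the bound follows.

For the converse, store at level $\ell$ the summaries of a grid of squares of side $2^\ell+1$. Each is obtained by gluing four summaries from level $\ell-1$. ∎

## 6. Unrestricted connections on the retina

*Proof of Theorem 2.* After padding, every function in $\mathsf{NC}^1$ on $n$ variables has a leveled formula $F$ of depth $d=\Theta(\log n)$ with literals or constants at the leaves.

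Take $N=2^{\lambda d}$ and write $\varepsilon=\varepsilon_K(\Psi_N)$. For a large enough constant $\lambda$, all the views $T_j[F]$ fit the retina and
$$(k+1+4kd)\,\varepsilon<1.$$
By the chain (3), some $j$ has $\Delta_j>4d\varepsilon$. By Lemma 3, $\Psi_N(T_j[F])$ is within $2d\varepsilon$ of $\Psi_N(T_j[E_b])$, where $b$ is the value of $F$. Comparison with a fixed threshold therefore recovers $b$.

Each pixel depends on at most one variable, and $N$ is polynomial in $n$. Hence the function is in $\mathsf{TC}^0$. ∎

**Mazes without loops.** Universality requires more than formulas. A *maze* is a subgraph $\Gamma$ of the grid $\{0,\dots,n\}^2$, given by one bit per edge. It is *solvable* if $(0,0)$ is connected to $(n,n)$.

A maze may contain many cycles and components, whereas a switch has no cycle and two components. We remove the excess without finding it, by using the distance from the maze as an angle. The idea comes from Pledge's wall-following rule [15], and is related to the correspondence between winding and height in planar trees [16].

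**Lemma 4.** *For each $n$ there are switches $S_\Gamma$, with a common vertex set and a common size $O(n^3)\times O(n^3)$, such that $S_\Gamma$ has state $1$ exactly when $\Gamma$ is solvable. The presence of each edge of $S_\Gamma$ depends on at most one bit of $\Gamma$.*

*Proof.* On an infinite board of cells, blacken the cells lying on the full grid magnified by $4$, except for the middle cell of each edge absent from $\Gamma$. Also blacken a *lower ray* going down from $(0,0)$ and an *upper ray* going up from $(4n,4n)$. The rays are connected exactly when $\Gamma$ is solvable. Each $2\times2$ block contains at most one variable cell and is not a checkerboard.

Put $u=(4n+6)^2$, which bounds the number of corners of the black set, and put $A=2u+6$. Magnify the cells to lattice squares of side $4A$, and let $W$ be the union of the black squares. Let $\Omega$ be the set of lattice points in the cells with both indices between $-2$ and $4n+2$.

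Identify the plane with $\mathbb C$. From each $z\in\Omega$ draw the arrow
$$z\longrightarrow z+\mathrm i^{\,H(z)},\qquad H(z)=\min\{A,\operatorname{dist}_\infty(z,W)\}. \tag{4}$$
The values of $H$ at two neighboring points depend on a single $2\times2$ block of cells, and hence on at most one bit.

*There are no cycles.* The values of $H$ at neighboring points differ by at most one. Along a directed path, the increment of $H$ is therefore the signed number of quarter turns, and the path never reverses. A directed cycle would be a simple polygon with total turning zero. But a simple polygon turns by $\pm2\pi$. Thus the arrows form a forest, and every path leaves $\Omega$.

*One path follows the contour.* Orient the boundary of $W$ with $W$ on the left. Since the cells have side $4A$ and form no checkerboard, each level set $\operatorname{dist}_\infty(\cdot,W)=j$, for $0<j<A$, runs parallel to this boundary.

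Suppose that a path is on the parallel at distance $j$ from a side whose direction is $\mathrm i^{\,j}$, where $1<j<A-1$. By Eq. (4), it follows the parallel to its next corner. Translate and rotate coordinates so that the corner of $W$ is the origin and the path is heading east.

- At a left turn, $H(z)=\max(\operatorname{Re}z,-\operatorname{Im}z)$ near the path. The path goes from $(j,-j)$ to $(j+1,-j)$. There $H=j+1$, so it turns left.
- At a right turn, $H(z)=\min(-\operatorname{Re}z,-\operatorname{Im}z)$ near the path. The path goes from $(-j,-j)$ to $(-j+1,-j)$. There $H=j-1$, so it turns right.

In both cases it continues along a parallel of the next side, in the correct direction.

Choose $j_0\equiv1\pmod4$ with $u+1\le j_0\le u+4$. Start at the point $z_0$ on the bottom row of $\Omega$ that lies at distance $j_0$ to the right of the lower ray. The path heads north. Before each corner it has made at most $u-1$ turns, so $1<j<A-1$ always holds. It therefore follows the contour until it leaves $\Omega$.

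This contour can leave only along the right side of the upper ray or the left side of the lower ray. In the first case the black cells along it connect the rays. Conversely, if the rays are connected, a curve inside $W$ separates the two sides of the lower ray, which excludes the second case. So the path leaves through the top if $\Gamma$ is solvable, and through the bottom, to the left of $z_0$, otherwise.

*Closing the switch.* Surround $\Omega$ by the lattice ring at distance one. Let $z_*$ be the ring vertex below $z_0$. No arrow enters $z_*$. Delete the two ring edges at $z_*$ and one ring edge at the upper left corner, and join $z_*$ to $z_0$.

Together with the arrows, this gives a forest with two components. One contains the left side of the ring and its bottom to the left of $z_*$. The other contains the top, the right side, and the bottom to the right of $z_*$. In a margin around the ring, join the first arc to exit 0, the second arc to exit 1, and $z_*$ to the entry by fixed disjoint paths. ∎

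*Proof of Theorem 3.* By Lemmas 1 and 2, there is a template $T$ whose two types receive different values of $\Phi$. Thus $\Phi(T[S])$ reveals the state of any switch $S$. One oracle call, on a retina of polynomial size, can therefore evaluate a formula of logarithmic depth. By Lemma 4, it can also solve a maze.

We use two published results.

1. Reachability between arbitrary vertices of an undirected grid graph reduces, by circuits of polynomial size and constant depth, to deciding whether a filled Hex board has a black crossing [8].
2. A canonical representative of an unordered rooted tree, given as a string of parentheses, can be computed in $\mathsf{NC}^1$ [17].

A Hex board reduces to a maze. Draw its planar adjacency graph in a grid, with vertices expanded into trees and the two black sides joined to opposite corners. Keep an edge when both its ends are black. Hence grid reachability is available in constant depth.

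Given a view, add a border of zero pixels. Compute in parallel which pairs of pixels lie in the same region, and name each region by its first pixel. A bounded region is an ancestor of another region exactly when deleting it disconnects the latter from the border. A second round of reachability queries therefore gives the ancestor relation.

Order siblings by their names. The depth-first order is definable from the ancestor relation in constant depth, and counting gives the position of every parenthesis in the string of the tree. Encode the labels by attaching $t+1$ new leaves to each node of level $t$, and $m+1$ further leaves to the marked node. This encoding determines the type.

Finally, apply the second result, evaluating each output bit by an oracle call. ∎

**Two objects with three gray levels.** For silhouettes the proofs needed invariance on only two types. For gray-level views they also used the intermediate types of Lemma 1. This difference is real.

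**Proposition 1.** *For $m=2$, there are two types with the same signature whose views are distinguished by threshold circuits of polynomial size and constant depth.*

*Proof.* In both types, $x$ is in the background and there are two disks of level $1$, the first of which carries a disk of level $2$. In one type the second disk carries nothing. In the other it carries a ring of level $2$, whose hole has level $1$. Both types have maximum $2$, $\chi_1=2$ and $\chi_2=1$.

Let $Y$ consist of the pixels of level $2$ and all maximal horizontal runs of level $1$ that have a pixel of level $2$ at both ends. Every pixel outside $Y$ is connected, outside $Y$, to a pixel of level $0$. The only region of level $0$ is the unbounded one, so $Y$ has no holes.

The set $Y$ has one component for each disk that carries level $2$. Its Euler number is therefore $1$ for the first type and $2$ for the second. Both $Y$ and its Euler number are computable in constant depth. ∎

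## 7. The questions in the light of the results

**Q1.** *Which invariant features come for free?*
For resolved gray-level frames, exactly the Eulerian ones. They need $2\times2$ receptive fields and $O(\log N)$ pooled bits. With bounded receptive fields, any other exact invariant needs $\Omega(N^2)$ pooled bits, which is the order of the entire image. There is no intermediate case.

**Q2.** *Does motion invariance force a hierarchy?*
It does for every non-Eulerian exact invariant, when kernels and strides are bounded and pooling is limited to $O(N)$ bits. Receptive fields must grow to a constant fraction of the retina, which takes logarithmically many layers. In a pyramid, the storage per site must grow in proportion to the side of the receptive field. At fixed precision, this is the rate obtained by doubling the number of channels whenever the resolution is halved.

**Q3.** *Does a soft constraint remove the difficulty?*
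It turns the difficulty into a rate. Consider $L$ layers with bounded kernels and strides, and $2^{O(L)}$ pooled bits, below the threshold of Theorem 1(a). If the network separates two fixed views of the same signature by a unit gap, its mean drift under $\mu$ is $\Omega(1/L)$. Its mean squared drift, the analogue of the motion penalty of [1], is then $\Omega(1/L^2)$. Even an unlimited number of local channels does not improve this bound.

**Q4.** *Can filters as large as the retina replace depth?*
Not at constant depth, polynomial size and logarithmic precision, unless $\mathsf{TC}^0=\mathsf{NC}^1$. A shallow circuit for one binary non-Eulerian invariant would also segment every resolved frame and compute its type. Some hypothesis is unavoidable with present knowledge. The type is computable in logarithmic space, so an unconditional lower bound would show that logarithmic space is not contained in $\mathsf{TC}^0$.

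## Conclusion

For features of a resolved gray-level frame, motion invariance has a sharp architectural cost. Every distinction beyond the Euler signature obeys the same law relating receptive field, pooling and drift. This gives a precise form to the connection between motion invariance and hierarchy proposed in [1].

The lower bounds use constructed motions, whose frames have boundedly many regions but intricate shapes. They make no claim about the statistics of natural video. Color, occlusion and features with memory of earlier frames are outside the model. Memory is of particular interest, because an agent that transports labels along the flow need not recompute them from each frame.
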